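# The Exact Threshold for Community Detection under Oblivious Node Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-community stochastic block model with degree $d$ and bias $\epsilon$ when a $\mu$ fraction of the vertices is corrupted. The adversary knows the labels and chooses every edge at a corrupted vertex, but does not see the edges between honest vertices. Ding, d'Orsi, Hua and Steurer showed that the Kesten–Stigum threshold $\epsilon^2d=1$ survives in the limit $\mu\to0$. We find the threshold for every $\mu<1$.

For $\log^5 n\le d=o(n)$, we give a polynomial-time algorithm that achieves weak recovery whenever
$$\epsilon^2d>\Big(\frac{1+\mu}{1-\mu}\Big)^2,$$
and we prove a matching low-degree lower bound. As $\mu\to0$, the first-order value $1+4\mu$ is optimal among all estimators.

The algorithm reweights pairs of vertices by a convex program with a log-determinant barrier, until the graph has the spectrum of a random matrix apart from boundedly many outliers.

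## 1 Introduction

The stochastic block model is the standard test case for algorithms that look for hidden clusters in a graph.

**Definition 1.1 (Two-community stochastic block model).** Given labels $x^*\in\{\pm1\}^n$, the graph $G^0\sim\mathsf{SBM}_{d,\epsilon}(x^*)$ contains each pair $ij$ independently with probability $(1+\epsilon x^*_ix^*_j)d/n$.

For random labels, one can beat random guessing exactly when $\epsilon^2d>1$ [MNS15, Mas14, MNS18]. This is the Kesten–Stigum (KS) threshold.

Suppose now that an adversary controls all edges at $\mu n$ vertices [LM22]. Ding, d'Orsi, Hua and Steurer [DdHS23] proved that at $\epsilon^2d=1+\delta$ an efficient algorithm tolerates some unspecified fraction $\mu_\delta>0$. They also observed that deleting a random $\delta$ fraction makes recovery impossible. So the KS threshold is one end of a curve in the $(\mu,\epsilon^2d)$ plane. We determine the whole curve for adversaries that do not see the honest edges.

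**Definition 1.2 (Oblivious node corruptions).** An adversary who knows $x^*$ chooses a set $T$ of at least $(1-\mu)n$ *honest* vertices and an arbitrary host graph on $[n]$. Then $G^0\sim\mathsf{SBM}_{d,\epsilon}(x^*)$ is drawn, and the host's edges inside $T$ are replaced by those of $G^0$. The algorithm sees the resulting graph $G$. It knows $d,\epsilon,\mu$, but not $T$.

In other words, the block model is planted in a worst-case graph. The host may contain hubs, cliques or rival communities, and the corrupted vertices may be the majority. Since $G$ need not depend on their labels, we measure success on $T$.

**Definition 1.3 (Weak recovery).** An estimator $\hat x(G)\in\{\pm1\}^n$ achieves weak recovery if $\mathbb E\big(\sum_{i\in T}\hat x_ix^*_i\big)^2\ge\Omega(n^2)$.

### 1.1 Results

Throughout, $\sigma=\epsilon\sqrt d>0$ and $\mu\in(0,1)$ are constants, and $\log^5n\le d=o(n)$.

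**Theorem 1.4.** If $\sigma>\frac{1+\mu}{1-\mu}$, then a randomized polynomial-time algorithm achieves weak recovery for every $x^*$, every $T$ and every host graph.

In the lower bounds, $x^*$ is uniformly random. We pair $G$ with a *check graph* $G'$, drawn independently given $(x^*,T)$. It is a block model with bias $\sigma'/\sqrt d$ inside $T$, for a small constant $\sigma'>0$, and has edge probability $d/n$ elsewhere. Let $\mathbb P$ be the law of $(G,G')$, and let $\mathbb Q$ be the law of two independent copies of $G(n,d/n)$.

A weak recovery algorithm gives an equally efficient test that accepts $\mathbb P$ with probability $\Omega(1)$ and $\mathbb Q$ with probability $e^{-\Omega(n)}$ (Appendix D). Below the threshold, low-degree polynomials cannot separate the two laws.

**Theorem 1.5 (Proved in Appendix D).** If $\sigma<\frac{1+\mu}{1-\mu}$, then for some oblivious adversary and some $\sigma'>0$, every polynomial $f$ of degree at most $\min(n^{1/5},d/\log^2n)$ satisfies
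$$\mathbb E_{\mathbb P}f\le O(1)\sqrt{\mathbb E_{\mathbb Q}f^2}.$$

Near the KS threshold, no restriction on the estimator is needed.

**Theorem 1.6 (Proved in Appendix D).** For every $\gamma>0$ there is $\mu_0>0$ with the following property. If $\mu\le\mu_0$ and $1\le\epsilon^2d\le1+(4-\gamma)\mu$, then some oblivious adversary makes weak recovery impossible.

By Theorems 1.4 and 1.6, the largest tolerable fraction of oblivious corruptions at $\epsilon^2d=1+\delta$ is $(1+o(1))\,\delta/4$ as $\delta\to0$. This holds with or without a bound on running time.

**Scope.** The lower bounds also apply to the adaptive adversary of [DdHS23], who sees $G^0$. The algorithm is proved only against oblivious adversaries, and we do not treat bounded degrees. For fixed $\mu$, the threshold is exact in the low-degree sense. This is the usual evidence of computational hardness but not a proof of it, and the low-degree conjecture fails in full generality [Mao26].

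## 2 Related previous work

**Node corruptions.** Cai and Li [CL15] studied exact recovery with arbitrary outlier vertices. Liu and Moitra [LM22] and Ding et al. [DHL+25] obtained optimal error rates at large signal-to-noise ratio with a small corrupted fraction. The closest work is [DdHS23]. All of these allow adaptive adversaries. To our knowledge, no sharp weak recovery threshold was known at any fixed $\mu>0$, for either kind of adversary. The two kinds are known to differ in other testing problems [CHL+23].

**Edge corruptions.** The KS threshold is robust to a small number of edge changes [MS16, DdNS22, MRW24], and so is Bayes-optimal accuracy [HHM+26]. Monotone changes move the threshold [MPW16].

**Lower bounds.** The low-degree method is due to Hopkins and Steurer [HS17]. Testing an estimate on fresh edges follows [DHSS25]. Our attack is related to quiet planting by reducing variance [BKW20, BBK+21].

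## 3 Techniques

**Where the threshold comes from.** Let $\alpha=1-\mu$, and let $v$ be the unit vector along the honest labels. Let $H$ be the centered adjacency matrix, scaled so that pure noise has spectrum $[-2,2]$. Then
$$Hv\approx\sigma\alpha\,v+g+b.$$
Here $g$ is honest noise with $\|g\|^2\approx\alpha$, and $b$ lives on the corrupted vertices.

If the rest of $H$ behaves like a Wigner matrix, an eigenvalue leaves the bulk exactly when $\sigma\alpha+\|g+b\|^2>2$. Corrupted vertices that connect at random have $\|b\|^2\approx\mu$, which gives the condition $\sigma\alpha>1$. A better attack joins each corrupted vertex to equally many members of the two communities. Then $b=0$, and the condition becomes $\sigma\alpha+\alpha>2$. This is our threshold.

**Reweighting pairs with a barrier.** A worst-case host need not resemble a Wigner matrix. It can hide the informative eigenvalue among many false ones, and deleting vertices to remove these can cost too many honest vertices.

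We instead choose weights $w_{ij}\in[0,1]$ to maximize the average weight minus a smoothed version of the barrier $-\frac1n\log\det((2+\eta)I-H\circ w)$. A calculation on a single edge shows that honest pairs cost less in the barrier than they earn, so almost all of them keep full weight. If much weight is dropped, we have therefore found corrupted vertices, and we delete them. Otherwise the reweighted matrix has few outliers. A second program does the same for the bulk of the spectrum. Barriers are familiar from [BSS12], and random choices among filters from [DKS18].

**Keeping the algorithm oblivious.** The calculation above needs $g$ to be independent of the rest of the matrix, but $w$ depends on $g$. We write $w$ as an average over random sign vectors. A second log-determinant term ensures that each sign vector carries only $o(n)$ bits about $g$. This is enough to control every fixed polynomial in $H\circ w$.

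**Comparison with [DdHS23].** That paper treats the corrupted rows as an error term, which must be smaller than the push-out of a semidefinite program. This requires small $\mu$. We keep the corrupted rows that look like noise and account for their effect exactly.

## 4 Preliminaries and Notations

**Matrix notations.** We write $\|Y\|$ for the operator norm, $\circ$ for the entrywise product, $Y_V$ for the restriction to $V\times V$, and $Y_+$ for the spectral positive part. The average of the entries of $Y$ is $\overline Y$. The matrix $J$ has zeros on the diagonal and ones elsewhere.

**Model notations.** Let $p=d/n$, $\alpha=|T|/n$ and $v=x^*_T/\sqrt{|T|}$. A graph with adjacency matrix $A$ has centered matrix $H=(A-pJ)/\sqrt d$.

We fix constants $1\gg\eta\gg\kappa\gg\lambda>0$, each small in terms of $\sigma,\mu$ and its predecessors. A further parameter $K$ controls the number of outliers. The letter $C$ denotes constants depending only on $\sigma,\mu$. The notation $O(\cdot),\Omega(\cdot)$ may depend on $\eta,\kappa,\lambda$, but not on $K$. "Whp" means with probability $1-o(1)$.

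**Multipliers.** A correlation matrix is a positive semidefinite matrix with unit diagonal. For a symmetric $N\times N$ matrix $w$ with zero diagonal, let $\|w\|_\gamma$ be the least $r\ge0$ such that $w=r(P^+-P^-)$ for correlation matrices $P^\pm$. Let
$$\mathcal W_r=\{w:\ \|w\|_\gamma\le r,\ 0\le w_{ij}\le1\}.$$

The function $\|\cdot\|_\gamma$ is a norm, and $\|J\|_\gamma\le1$. The Schur product theorem gives, for $a\in[-1,1]^N$,
$$\|w\circ aa^\top\|_\gamma\le\|w\|_\gamma,\qquad\|w\circ w'\|_\gamma\le2\|w\|_\gamma\|w'\|_\gamma,\qquad\|Y\circ w\|\le2\|w\|_\gamma\|Y\|.\tag{4.1}$$

If $S$ is the covariance of $\operatorname{sign}N(0,P)$, then $P=\sin(\frac\pi2S)$ entrywise. Expanding the sine, as in [Kri79], and using $2\sinh(\pi/2)<6$, we get
$$r(P^+-P^-)=6r\,\mathbb E[\theta\,\zeta\zeta^\top].\tag{4.2}$$
Here $\theta\in\{0,\pm1\}$, and $\zeta$ is the entrywise product of $k$ independent copies of $\operatorname{sign}N(0,P^\iota)$. The triple $(\theta,k,\iota)$ has a universal law with $\mathbb Ek<\infty$.

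Off the diagonal, $H_{ij}^2=\frac{1-p}n+\frac{1-2p}{\sqrt d}H_{ij}$. Also, $w$ has nuclear norm at most $2N\|w\|_\gamma$. Hence, when $\|H\|$ and $\|w\|_\gamma$ are $O(1)$,
$$\|H\circ w\|_F^2\le\|w\|_F^2/n+o(n).\tag{4.3}$$

**Divergence.** Let $\mathsf D(P,P')=\operatorname{Tr}(P'^{-1}P)-\log\det(P'^{-1}P)-N$. This is the Bregman divergence of $-\log\det$, and it equals $2\,\mathrm{KL}(N(0,P)\,\|\,N(0,P'))$. For pairs $P=(P^+,P^-)$, both $\mathsf D$ and $\log\det$ are summed over the two components.

**Probabilistic tools.** We use three standard facts.

**Fact 4.1 ([BvH16]).** Let $Y$ be symmetric with independent centered entries bounded by $b$, and let the variances in each row sum to at most $s^2$. Then $\|Y\|\le3s+O(b\sqrt{\log n})$ with probability at least $1-n^{-10}$.

**Fact 4.2 (Matrix Freedman inequality [Tro11, BGM18]).** Consider a symmetric $n\times n$ matrix martingale started at $0$, in discrete time or with compensated jumps, whose jumps have norm at most $b$. Whp, its norm stays $O(s\sqrt{\log n}+b\log n)$ as long as its predictable quadratic variation has norm at most $s^2$.

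**Fact 4.3 (Data processing; compare [RZ16]).** Suppose an event about $(g,\Theta)$ has probability at most $\pi$ when $g$ is replaced by an independent copy. Then its true probability is at most $(I(g;\Theta)+\log2)/\log(1/\pi)$.

## 5 Reaching the threshold for every corruption fraction

The main technical theorem lets $K$ grow arbitrarily slowly.

**Theorem 5.1.** Let $\sigma>\frac{1+\mu}{1-\mu}$. There is $c>0$ such that the following holds for every sequence of instances and every $K\to\infty$ with $K\le\log n$. For large $n$, Algorithm 5.3 outputs $\hat x$ with $|\langle\hat x,x^*_T\rangle|\ge cn/K$ with probability at least $c$.

Theorem 1.4 follows. If the conclusion failed infinitely often for every constant $K$, we could pick a failing instance of size $n_K\ge e^K$ for each $K$, contradicting Theorem 5.1. So some constant $K$ works. From now on $K\to\infty$.

We first tame the host using a small sample of the pairs.

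**Lemma 5.2 (Proof deferred to Appendix C).** A polynomial-time procedure turns $G$ into a new graph, with centered matrix $H$, and a hold-out matrix $H^{\rm out}$. Whp, conditionally on a suitable $\sigma$-field $\mathcal F$:

- the pairs not inside $T$ are fixed;
- the pairs $e\subseteq T$ are independent edges with probabilities $p_e$, where $|p_e-p|\le\epsilon p$;
- $B=\mathbb E[H\mid\mathcal F]$ satisfies $\|B\|=O(1)$ and $v^\top Bv\ge\sigma\alpha-C\eta$.

We condition on $\mathcal F$ and put $W=H-B$. By Fact 4.1, $\|W\|\le4$ with probability at least $1-n^{-10}$.

For a set $V$ of size $N\ge(1-\mu)n/2$, let $\omega=\sqrt{n/N}$ and $M=\omega H_V\in\mathbb R^{V\times V}$. Let $u=2+\eta$ and $z=u+i\eta$. The *barrier* is
$$\Phi(Y)=\frac1N\max_{0\prec X\preceq(N/K)I}\big\{\langle Y-uI,X\rangle+\log\det X\big\}.$$
It is convex and invariant under orthogonal conjugation. The maximizer $X$ is obtained by applying $t\mapsto1/\max(u-t,K/N)$ to $Y$, and $\nabla\Phi=X/N$. For traceless $Y$,
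$$YX\succeq uX-I,\qquad -u+\Big(\frac1K-\frac1N\Big)\operatorname{Tr}(Y-uI)_+\le\Phi(Y)\le\frac1K\operatorname{Tr}(Y-I)_+.\tag{5.1}$$
For the lower bound, use the test matrix equal to $N/K$ on eigenvalues above $u$ and to $1$ elsewhere. For the upper bound, use $\log\xi\le\xi$.

To test the bulk, let $\mathcal G=(zI-M)^{-1}$, let $\rho$ be its diagonal, and let $Q=M\circ\mathcal G-\rho\rho^\top/N$. Define
$$f_1(w)=\Phi(M\circ w),\qquad f_2(w)=\frac1{\kappa N}\|(Q\circ w)\mathbf 1\|_1.$$
For $j=1,2$, consider the convex program
$$\mathcal A_j(V,r):\qquad\min\ f_j(w)-\overline w+\lambda\,\overline{w\circ w}-\frac\lambda N\log\det P.$$
The minimum is over pairs $P$ of correlation matrices for which $w=r(P^+-P^-)$ has entries in $[0,1]$. The radius $r$ lies in $\mathcal R=\{2,4,\dots,2^{\lceil4/\lambda\rceil}\}$. The ellipsoid method solves our programs to any inverse-polynomial precision, and we ignore this error.

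> **Algorithm 5.3.**
>
> **Input:** a graph $G$ from Definition 1.2.
>
> 1. Compute $H$ and $H^{\rm out}$ by Lemma 5.2. Set $V=[n]$.
> 2. Repeat at most $1/\lambda$ times, while $|V|\ge(1-\mu)n/2$:
>    - Draw $r_1,r_2$ uniformly from $\mathcal R$. Let $w_j$ solve $\mathcal A_j(V,r_j)$, and let $\Gamma=J-(w_1+w_2)/2$.
>    - If $\overline\Gamma\le\kappa$, set $w=w_1$ and exit to step 3.
>    - By a fair coin, let $\pi$ be either a uniformly random row of $\Gamma$ or the average of its rows. Delete each $i\in V$ independently with probability $\pi_i$.
>
>    If the loop ends without an exit, output arbitrary labels.
> 3. Let $Z_1=(M\circ w-uI)_+$ and $Z_2=Z_1\circ(ww^\top/n)$.
> 4. Minimize $\operatorname{Tr}\Delta/N+\operatorname{Tr}Z_3/K$ over diagonal $\Delta\succeq0$ and $Z_3\succeq0$, subject to $(H-H^{\rm out})_V\circ(J-w)\preceq\Delta+Z_3$.
> 5. Round $Z=Z_1+Z_2+Z_3$ by Lemma B.1.

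### 5.1 Proof of correctness

Call two centered matrices of norm $O(1)$ *close* if $H-H'=F+E+E'$, where $\|F\|_F=O(1)$, $\|E\|=o(1)$, and $E'$ vanishes outside $o(n)$ rows and columns. Close matrices satisfy $\|H-H'\|_F^2=o(n)$.

**Lemma 5.4 (Proof deferred to Appendix E.1).** For close $H,H'$, the solutions of $\mathcal A_j(V,r)$ satisfy $\|w-w'\|_F=o(n)$, and $\sum_{ij}|Q_{ij}-Q'_{ij}|=o(n)$. If $E'=0$ and $j=1$, then also $\mathsf D((1-s)P+sI,P')=o(n)$ for a deterministic $s=o(1)$. All bounds are uniform in $V$ and $r$.

**Lemma 5.5 (Proof deferred to Appendix E.2).** Let $\Psi$ range over $e^{O(n)}$ maps from $\{\|W\|\le4\}$ into normed spaces. Suppose that, uniformly in $\Psi$, the range has a $t$-net of size $e^{O_t(n)}$ for each $t>0$, and $\|\Psi(H)-\Psi(H')\|=o(1)$ for close pairs. Then there are deterministic points $\Psi^{\rm det}$ with $\max_\Psi\|\Psi(H)-\Psi^{\rm det}\|=o(1)$ whp.

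The matrices $w/N$ have nuclear norm $O(1)$. Low-rank approximation therefore gives them nets of size $e^{O_t(n)}$ in Frobenius norm. By the two lemmas, whp the solutions of all programs $\mathcal A_j(V,r)$ simultaneously satisfy
$$\|w-w^{\rm det}_{j,V,r}\|_F=o(n).\tag{5.2}$$

The next lemma says that both programs keep the honest pairs.

**Lemma 5.6.** For each $j$ and $V$ there is a deterministic radius $r_{j,V}\in\mathcal R$ such that whp, for all $j$ and $V$, the solution of $\mathcal A_j(V,r_{j,V})$ satisfies
$$\sum_{a,b\in T\cap V}(J-w)_{ab}\le\kappa^3N^2.$$

*Proof.* Fix $V$ and one of the two functions $f$. By (5.2), it suffices to bound the expectation of the sum by $(C_\eta\lambda+o(1))N^2$, where $C_\eta$ depends only on $\eta$.

Let $\mathrm{opt}_r$ be the minimum of $f(w)-\overline w$ over $\mathcal W_r$. It lies in $[-4,0]$ and is nonincreasing in $r$. So some $r\in\mathcal R$ has $\mathbb E\,\mathrm{gap}\le\lambda$, where $\mathrm{gap}=\mathrm{opt}_{r/2}-\mathrm{opt}_r$. Fix this $r$.

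*Step 1: stationarity.* There is a subgradient $\ell$ of $f(w)-\overline w$ at the solution such that $P$ also minimizes $\ell(w)$ plus the two regularizers. Both regularizers are nonnegative. We claim that
$$\ell(\phi)\ge-100(\lambda+\mathrm{gap})\quad\text{whenever }\|\phi\|_\gamma\le2r\text{ and }-w\le\phi\le J-w\text{ entrywise}.\tag{5.3}$$

Let $w_0$ attain $\mathrm{opt}_{r/2}$. Convexity gives $\ell(w_0)\le\ell(w)+\mathrm{gap}$. The matrix $w'=w/2+w_0/2+\phi/16$ lies in $\mathcal W_{7r/8}$. It therefore has a feasible representation with $P^\pm\succeq I/8$, whose regularizers total at most $6\lambda$. So $\ell(w)\le\ell(w')+6\lambda$, which gives (5.3).

*Step 2: changing one edge.* Let $\tau=(pN)^{-1/2}=o(1)$, so that $M_e=\tau(A_e-p)$. For an honest pair $e=ab$ and a function $Y$ of the graph, let $Y^1$ and $Y^0$ be its values with and without $e$. Then $\mathbb E[M_eY]=\tau(p_e-p)\mathbb EY+\tau p_e(1-p_e)\mathbb E[Y^1-Y^0]$. That is,
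$$\mathbb E[M_eY]=\frac{O(1)}N\,\mathbb EY+\frac{1+o(1)}N\,\mathbb E\,\frac{Y^1-Y^0}\tau.\tag{5.4}$$

*Step 3: the bulk program.* The resolvent identity gives $\mathcal G^1_e-\mathcal G_e^0=\tau(\rho_a\rho_b+\mathcal G_e^2+O(\tau))$. We also have $\sum_e|\mathcal G_e|=O(N^{3/2})$. So (5.4) yields $\sum_{a,b\in T\cap V}|\mathbb EQ_{ab}|=o(N)$.

Apply Lemma 5.5 to $\xi^\top Q_{T\cap V}\,\xi'/N$ for all sign vectors $\xi,\xi'$. These quantities are bounded when $\|W\|\le4$ and are $O(n)$ always. Hence their maximum modulus has expectation $o(1)$.

Take $\phi=(J-w)_{T\cap V}$. By (4.2), $\mathbb Ef_2(\phi)=o(1)$. Since $f_2$ is a seminorm, $\ell(\phi)\le f_2(\phi)-\overline\phi$. Now (5.3) gives $\mathbb E\overline\phi\le200\lambda+o(1)$.

*Step 4: the barrier program.* Here $\ell(\phi)=\langle M\circ\phi,X\rangle/N-\overline\phi$. Fix $2/u<t_1<t_2<1$, and let $S=\{a:X_{aa}>t_1\}$.

Take $\phi=-\frac12w\circ(\mathbf 1_S\mathbf 1^\top+\mathbf 1\mathbf 1_S^\top)$. The first inequality in (5.1) gives $\ell(\phi)\le-(ut_1-2)|S|/N$. By (5.3), $\mathbb E|S|\le C_\eta\lambda N$.

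Next, let $\psi$ be a Lipschitz function into $[0,1]$ that equals $1$ below $t_1$ and $0$ above $t_2$. Put $\psi_a=\psi(X_{aa})\mathbf 1[a\in T]$, and take $\phi=(J-w)\circ\psi\psi^\top$. We claim that
$$\mathbb E\langle M\circ\phi,X\rangle/N\le t_2^2\,\mathbb E\overline\phi+o(1).\tag{5.5}$$
Given this, (5.3) yields $\mathbb E\overline\phi\le C_\eta\lambda+o(1)$. The sum in the lemma is at most $N^2\overline\phi+2N|S|$, so the lemma follows.

To prove (5.5), fix an honest pair $e=ab$. The pair $(P,X)$ is the saddle point of the min-max form of $\mathcal A_1$. Let $\partial$ denote the change when $e$ is added. Put
$$\mathsf S=\mathsf D(X^0,X^1)+\mathsf D(X^1,X^0)=\|(X^0)^{-1/2}\,\partial X\,(X^1)^{-1/2}\|_F^2,$$
and define $\mathsf S_P$ in the same way. Add the four saddle inequalities, each with its Bregman remainder. This gives
$$\mathsf S+\lambda\mathsf S_P\le2\tau(w^0_eX_e^1-w_e^1X^0_e)=2\tau(w_e^0\,\partial X_e-X_e^0\,\partial w_e).\tag{5.6}$$

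Cauchy–Schwarz gives $\langle U,\partial X\rangle^2\le\mathsf S\operatorname{Tr}(U^\top X^0UX^1)$ for every matrix $U$. In particular $(\partial X_{ik})^2\le\mathsf S\,X^0_{ii}X^1_{kk}$, which implies $X^1_{ii}\le(2+\mathsf S)X^0_{ii}$. Likewise $|\partial w_e|\le2r\sqrt{\mathsf S_P}$.

If $\phi_e^0=\phi^1_e=0$, the pair contributes nothing. Otherwise $X_{aa},X_{bb}\le t_2$ in one of the two graphs. The argument is symmetric, so suppose it is the graph without $e$. Then (5.6) gives
$$\mathsf S+\lambda\mathsf S_P\le2\tau\sqrt{\mathsf S(2+\mathsf S)}+4\tau r\sqrt{\mathsf S_P}.$$
So $\mathsf S,\mathsf S_P=O(\tau^2)$, and $X_{aa},X_{bb},X_e,w_e,\phi_e$ all change by $O(\tau)$.

Returning to (5.6), we get $\mathsf S\le2\tau|\partial X_e|+O(\tau^2|X_e^0|)$. The choice $U=e_ae_b^\top+e_be_a^\top$ gives
$$2(\partial X_e)^2\le\mathsf S\,\big(X^0_{aa}X^0_{bb}+(X^0_e)^2+O(\tau)\big).$$
Together these show $|\partial X_e|/\tau\le X^0_{aa}X^0_{bb}+O\big(\sqrt{|X^0_e|+\tau}\big)$. Hence, with the right side evaluated in either graph,
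$$\partial(\phi_eX_e)/\tau\le t_2^2\,\phi_e+O\big(\sqrt{|X_e|+\tau}\big)\,\mathbf 1[X_{aa}\le1].$$

Finally, $\sum_bX_{ab}^2\le(N/K)X_{aa}$, so the error terms average to $o(1)$. Summing (5.4) with $Y=\phi_eX_e$ proves (5.5). ∎

Let $m$ be the root of $m^2-zm+1=0$ with negative imaginary part. It satisfies $|m-1|\le C\sqrt\eta$.

**Lemma 5.7.** With probability $\Omega(1)$, the loop exits with
$$|T\setminus V|\le2\eta^2n,\qquad\overline{J-w}\le2\kappa,\qquad\operatorname{Tr}Z_1\le5K,\qquad\frac1N\sum_{i\in V}|\rho_i-m|\le\eta.$$

*Proof.* Suppose a round draws the radii of Lemma 5.6 and has $\overline\Gamma>\kappa$. Let $\kappa'=\eta^2\kappa$. Call $\pi$ *good* if its sum is at least $\kappa'N/2$ and at most an $\eta^2$ fraction of that sum lies on $T$.

If the honest rows of $\Gamma$ sum to at most $\kappa'N^2$, then the average row is good. Otherwise at least $\kappa'N/2$ honest rows have sum at least $\kappa'N/2$. By Lemma 5.6, at most $\kappa'N/4$ honest rows put more than $4\kappa^3N/\kappa'$ on $T$. So at least $\kappa'N/4$ rows are good.

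Thus with probability $\Omega(1)$, every round draws the right radii and, unless it exits, a good $\pi$. Whp each such round deletes at least $\kappa'N/4$ vertices. The loop therefore exits within $1/\lambda$ rounds, having deleted at most $2\eta^2n$ honest vertices.

At the exit, $\overline{J-w_j}\le2\kappa$ for both $j$. Comparing with $P^\pm=I$ shows $f_j(w_j)\le1$. Then (5.1) gives $\operatorname{Tr}Z_1\le5K$.

By Cauchy–Schwarz and (4.3), $Q\circ(J-w_2)$ has entrywise $\ell_1$ norm at most $C\sqrt\kappa N/\eta^2$. Since $f_2(w_2)\le1$, we get $\|Q\mathbf 1\|_1\le C\sqrt\kappa N/\eta^2$. Now
$$(Q\mathbf 1)_i=\rho_i(z-\overline\rho)-1.$$
Averaging shows that $(\overline\rho-m)(\overline\rho-1/m)$ is small. The second factor has modulus at least $\eta$, by comparing imaginary parts. So $\overline\rho$ is close to $m$, and on average $\rho_i$ is close to $1/(z-m)=m$. The errors are at most $\eta$ for small $\kappa$. ∎

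The weights might cancel the signal by fitting the noise. The next lemma shows that $Z_3$ then reveals the signal.

**Lemma 5.8 (Proof deferred to Appendix C).** Whp, if the loop exits, then $\operatorname{Tr}Z_3\le K$ and
$$v^\top\big(H_V\circ(J-w)\big)v\le v^\top Z_3v+C\eta.$$

We next isolate the honest noise in the direction of $v$.

**Lemma 5.9 (Proof deferred to Appendix E.3).** There is a coupling of $H$ with a copy $H^\circ=B+W^\circ$ and a vector $g\sim N(0,I_T/n)$ independent of $H^\circ$, such that whp
$$\|H-H^\flat-vg^\top-gv^\top\|=o(1),\qquad\text{where }H^\flat=H^\circ-v(W^\circ v)^\top-(W^\circ v)v^\top.$$

Let $V,r_1,w$ be the values in the last round of the loop, and restrict all vectors to $V$. Put
$$L=\omega H^\flat_V\circ w,\qquad\Lambda=\omega\,(vg^\top)\circ w.$$
By (4.1), both have norm $O(1)$, and $M\circ w=L+\Lambda+\Lambda^\top+o(1)$ in operator norm.

**Lemma 5.10.** For each fixed continuous function $\varphi$, whp,
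$$g^\top\varphi(L)g=\frac1n\sum_{i\in T\cap V}\varphi(L)_{ii}+o(1),\qquad v^\top\varphi(L)g=o(1),\qquad\|\Lambda^\top\varphi(L)g\|=o(1).$$

*Proof.* It suffices to treat $\varphi(t)=t^k$. All information quantities below are conditional on $H^\circ$ and on the coins of the loop. These are independent of $g$.

Implement each deletion by comparing $\pi_i$ with a uniform coin. By (5.2), replacing the solutions by their deterministic versions changes the next set in $o(n)$ places in expectation. So each of the $O(1)$ rounds adds entropy $o(n)$, and $(V,r_1)$ has entropy $o(n)$.

Whp, $H$ and $H^\circ$ are close with $E'=0$. Let $P$ and $P^\circ$ solve $\mathcal A_1(V,r_1)$ for these two inputs, and let $P^*=(1-s)P+sI$. Lemma 5.4 gives $\mathsf D(P^*,P^\circ)=o(n)$ whp.

Consider a sign vector drawn from a component of $P^*$. Compare its law with the even mixture of the corresponding law for $P^\circ$ and the uniform law. This mixture depends only on $(H^\circ,V,r_1)$. The divergence is always $O(n)$, and whp it is $o(n)$. So the sign vector has information $o(n)$ about $g$.

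Now draw independent samples $\zeta_0,\dots,\zeta_k$ as in (4.2) from $P^*$, which represents $(1-s)w$. We have shown that $(V,r_1,\zeta_0,\dots,\zeta_k)$ has information $o(n)$ about $g$. Let
$$U=\prod_{a=1}^k\big(H^\flat_V\circ\zeta_a\zeta_a^\top\big),$$
which has norm $O(1)$. For an independent $g$, the quantities
$$g^\top Ug-\frac1n\sum_{i\in T\cap V}U_{ii},\qquad v^\top Ug,\qquad(\zeta_0\circ v)^\top Ug$$
exceed any fixed positive constant in modulus with probability $e^{-\Omega(n)}$. By Fact 4.3, they are $o(1)$ whp for the true $g$. They are also bounded whp, so we may average over the samples. By (4.2), this gives the first two claims.

With $h=L^kg$, it also gives $\mathbb E_{\zeta_0}|(\zeta_0\circ v)^\top h|=o(1)$. By (4.2) again, the vector $b=w(v\circ h)$ has $\|b\|^2=o(n)$. Its entries are $O(1)$, and $\sum_ig_i^4=O(1/n)$. Hence $\|\Lambda^\top h\|^2=\omega^2\sum_ig_i^2b_i^2=o(1)$. ∎

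The threshold enters in the last lemma.

**Lemma 5.11.** With probability $\Omega(1)$, $\operatorname{Tr}Z\le11K$ and $v^\top Zv\ge\Omega(1)$.

*Proof.* Work on the events of Lemmas 5.7–5.10. The trace bound follows from $\operatorname{Tr}Z_2\le\operatorname{Tr}Z_1$. We may assume $v^\top Z_3v\le\eta$, since otherwise we are done.

Whp $v^\top Wv=o(1)$ and $\|H_T\|\le\sigma+4$. Restricting $v$ to $V$ moves it by at most $C\eta$. So Lemmas 5.2 and 5.8, with $\omega\ge1$, give
$$v^\top(M\circ w)v\ge\sigma\alpha-C\eta.$$

*A test vector.* Let $\varphi(t)=\max(0,\operatorname{Re}\frac1{z-t})$, $h=\varphi(L)g$ and $y=v+h$. Note that $\|h\|\le1/\eta$. By Lemma 5.10,
$$y^\top(M\circ w-uI)y\ge\sigma\alpha-u+2v^\top\Lambda h-h^\top(uI-L)h-C\eta.$$

We have $\Lambda^\top v=\omega\,a\circ g$, where $a_j=\sum_{i\in V}v_i^2w_{ij}$. Lemma 5.7 and the bound on $\sum_i g_i^4$ give $\|a\circ g-g\|\le C(\eta^2+\kappa^{1/4})$. Hence $v^\top\Lambda h\ge g^\top\varphi(L)g-C\eta$. Also $(u-t)\varphi(t)^2\le\varphi(t)$, so $h^\top(uI-L)h\le g^\top\varphi(L)g$.

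By (4.3), $\|L-M\|_F^2\le C\kappa n$. The resolvents of $L$ and $M$ at $z$ therefore have diagonals within $\eta$ of each other on average. Lemmas 5.10 and 5.7 now give
$$g^\top\varphi(L)g\ge\frac1n\sum_{i\in T\cap V}\operatorname{Re}\rho_i-C\eta\ge\alpha-C\sqrt\eta.$$
Altogether,
$$y^\top Z_1y\ge y^\top(M\circ w-uI)y\ge(\sigma+1)\alpha-2-C\sqrt\eta\ge\Omega(1).\tag{5.7}$$
The last step uses $(\sigma+1)(1-\mu)>2$, which is the hypothesis of the theorem.

*From the test vector to the labels.* Let $\beta=\|Z_1v\|+\|Z_1\Lambda\|$. For each $k$,
$$(M\circ w)^kh-L^kh=\sum_{j<k}(M\circ w)^{k-1-j}(\Lambda+\Lambda^\top)L^jh+o(1).$$
The terms with $\Lambda^\top$ are $o(1)$ by Lemma 5.10, and $Z_1$ commutes with $M\circ w$. So for every polynomial $q$,
$$\|Z_1q(M\circ w)h-Z_1q(L)h\|\le O_q(\beta)+o(1).$$

Let $q$ approximate $(t-u)_+$ to within $\gamma$ on a bounded interval containing both spectra. Since $\varphi$ vanishes above $u$, we have $(L-uI)_+h=0$. Therefore
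$$\|Z_1^2h\|\le O(\gamma)+O_\gamma(\beta)+o(1).$$
We also have $y^\top Z_1y\le2\beta+2\|h\|^{3/2}\|Z_1^2h\|^{1/2}$. For a small constant $\gamma$, (5.7) thus forces $\beta\ge\Omega(1)$.

If $\|Z_1v\|\ge\Omega(1)$, then $v^\top Z_1v\ge\Omega(1)$, because $\|Z_1\|=O(1)$. Otherwise, writing $w_{\cdot j}$ for the columns of $w$,
$$\Omega(1)\le\|Z_1\Lambda\|_F^2=\omega^2\sum_jg_j^2\,\|Z_1(w_{\cdot j}\circ v)\|^2\le O(1)\sqrt{v^\top Z_2v}.$$
The last step is Cauchy–Schwarz. In both cases $v^\top Zv\ge\Omega(1)$. ∎

Theorem 5.1 follows from Lemmas 5.11 and B.1.

## A Appendix organization

Appendix B rounds $Z$ to labels. Appendix C treats the preprocessing and the hold-out matrix. Appendix D proves the lower bounds, and Appendix E contains the remaining proofs.

## B Rounding

**Lemma B.1.** Let $Z\succeq0$ satisfy $\operatorname{Tr}Z\le11K$ and $v^\top Zv\ge c_1$ for a known constant $c_1>0$. Then one can compute $\hat x\in\{\pm1\}^n$ such that $|\langle\hat x,x^*_T\rangle|\ge\Omega(n/K)$ with probability $\Omega(1)$.

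*Proof.* Draw $\xi\sim N(0,Z)$. With probability at least $1/2$, both $|\langle\xi,v\rangle|\ge\sqrt{c_1}/2$ and $\|\xi\|^2\le110K$.

Clip the entries at $\pm b/\sqrt n$, where $b=440K/\sqrt{c_1(1-\mu)}$. This changes $\langle\xi,v\rangle$ by at most $\|\xi\|^2/(b\sqrt\alpha)\le\sqrt{c_1}/4$. Then draw independent signs $\hat x_i$ with means $\sqrt n\,\xi_i/b$. The overlap has mean of modulus $\Omega(n/K)$ and variance at most $n$. ∎

## C Preprocessing

**Claim C.1.** Given a symmetric $Y$ and $b\ge\|Y_T\|$, one can compute $w\in\mathcal W_{O(1)}$ with $\|Y\circ w\|=O(b)$ and $\sum_{i,j\in T}(J-w)_{ij}\le\eta n^2$.

*Proof.* For $r=1,3,9,\dots$, maximize $\overline w$ over $w\in\mathcal W_r$ subject to $\|Y\circ w\|\le2br$. Within $\lceil1/\eta\rceil$ steps we find an $r$ such that passing to $3r$ gains at most $\eta$. Output its maximizer $w$. By (4.1), $w+(J-w)_T$ is feasible for $3r$, which gives the claim. ∎

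To *refresh* a pair is to replace it by an independent Bernoulli$(p)$ value. Each step below draws a new sample $\Omega$ containing every pair independently with probability $\eta$. It reads only $Y=\mathbf 1_\Omega\circ H$, where $H$ is the current centered matrix, and it ends by refreshing $\Omega$.

1. Apply Claim C.1 to $Y$ with $b=\sigma+4$. Refresh all pairs with $w_e<1/2$.
2. Refresh all pairs at vertices with more than $\eta C_1d$ sampled edges, for a large constant $C_1=C_1(\eta)$.
3. Apply Claim C.1 to $Y$ with $b=\sigma+4$. Refresh each pair independently with probability $1-w_e$.
4. Set $H^{\rm out}=\frac{1-\eta}\eta Y$.

*Proof of Lemma 5.2.* In steps 1 and 3, $\|Y_T\|\le\sigma+4$ whp by Fact 4.1.

In step 1, $\langle Y,w\rangle=O(n)$. So at most $4nd$ sampled edges have $w_e\ge1/4$. By (4.2) and Hoeffding's inequality, $w$ is entrywise within $1/8$ of a member $\hat w$ of a fixed family of size $e^{O(n\log n)}$. The set $\{\hat w\ge3/8\}$ lies between $\{w\ge1/2\}$ and $\{w\ge1/4\}$.

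A fixed set containing $8nd/\eta$ edges has more than $4nd$ of them sampled, except with probability $e^{-nd}$. A union bound over the family shows that $O(nd)$ edges remain after step 1. By Chernoff bounds, step 2 then affects at most $\eta n$ vertices and leaves maximum degree $O(d)$.

In step 3, the degree bound and Fact 4.1 give $\|H-Y/\eta\|=O(1)$. By (4.1) and Claim C.1, $\|(H-Y)\circ w\|=O(1)$. This matrix is the conditional mean of the output of step 3, and Fact 4.1 bounds the fluctuation around it. The same fact handles step 4. So the final $H$ has norm $O(1)$ whp, and hence so does $B$.

Let $\mathcal F$ contain the four samples, all values read in steps 1–3, all decisions to refresh, and all values on pairs not inside $T$. Every value that is read is discarded. So given $\mathcal F$, the honest entries of $H$ and $H^{\rm out}$ are all independent. Each honest pair has edge probability $p$ or its original probability. At most $C\eta n^2$ honest pairs were refreshed, which gives the bound on $v^\top Bv$. ∎

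*Proof of Lemma 5.8.* Let $H'$ be the centered matrix before step 4. Given $H'$, the matrix $\Xi=H-H^{\rm out}$ has independent centered entries of size $O(1/\sqrt d)$ and variance at most $1/n+H_e'^2/\eta$.

Write $U=J-w$. By semidefinite duality, the value in step 4 of Algorithm 5.3 is the maximum of $\langle\Xi_V,U\circ X\rangle/N$ over $0\preceq X\preceq(N/K)I$ with $X_{ii}\le1$.

Let $r=1+\max\mathcal R$ and $k=\lceil r^2/\kappa\rceil$. Then $\|U\|_\gamma\le r$, and the off-diagonal part of $X$ has $\|\cdot\|_\gamma\le1$. Estimate these two matrices by independent averages $\hat U,\hat X$ of $k$ samples from (4.2), with diagonals removed. Over all $V,w,X$, the product $Y=\hat U\circ\hat X$ takes at most $e^{Ckn}$ values. By Bernstein's inequality and (4.3), whp all of them satisfy
$$|\langle\Xi_V,Y\rangle|\le C\sqrt{k/\eta}\,\|Y\|_F+o(n).$$

Since $\|X\|_F^2\le N^2/K$ and $\overline U\le2\kappa$,
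$$\mathbb E\|Y\|_F^2\le\sum_{ij}\Big(U_{ij}^2+\frac{36r^2}k\Big)\Big(X_{ij}^2+\frac{36}k\Big)\le\frac{C\kappa n^2}k.$$
Averaging over the samples bounds the value by $C\sqrt{\kappa/\eta}\le\eta$. Hence $\operatorname{Tr}Z_3\le K$ and $v^\top\Delta v\le C\eta$.

Finally, given $\mathcal F$, the honest entries of $H^{\rm out}$ are independent of $(V,w)$. So $v^\top(H^{\rm out}_V\circ U)v$ has mean at most $C\kappa/\eta\le\eta$ and variance $o(1)$. Adding this to the constraint in step 4 proves the lemma. ∎

## D Lower bounds on the threshold

Let $\chi_e=(A_e-p)/\sqrt{p(1-p)}$, and define $\chi'_e$ likewise for $G'$. Products of these variables are orthonormal under $\mathbb Q$. An honest pair has $\mathbb E\chi_{ij}=\sigma_nx_i^*x_j^*/\sqrt n$, where $\sigma_n=\sigma/\sqrt{1-p}\to\sigma$. All inequalities below have slack, so we write $\sigma$ for $\sigma_n$, and likewise for $\sigma'$.

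**From recovery to testing.** Given $\hat x=\hat x(G)$, accept if $\sum_{i<j}\hat x_i\hat x_j\chi'_{ij}\ge cn^{3/2}$. Under $\mathbb Q$ this has probability $e^{-\Omega(n)}$, by Bernstein's inequality. Under $\mathbb P$ the sum has conditional mean $\sigma'(\langle\hat x,x_T^*\rangle^2-|T|)/(2\sqrt n)$ and variance $O(n^2)$. So for small $c$, weak recovery gives acceptance probability $\Omega(1)$.

**Balanced rows.** Fix $\beta_0<1$. There is an even polynomial $q>0$ with $\mathbb Eq(\xi)=1$ and $\mathbb E\xi^2q(\xi)=1-\beta$ for some $\beta\in(\beta_0,1)$, where $\xi\sim N(0,1)$. To obtain it, approximate a narrow bump by an even polynomial in $L^2((1+t^2)e^{-t^2/2}dt)$, square it, add a small constant and normalize. In the Hermite basis, $q=\sum_kq_k\mathrm{He}_k/k!$ with $q_0=1$ and $q_2=-\beta$.

Let $j$ be a corrupted vertex, and let $T'$ be a set of honest vertices whose size is within a small constant fraction of $an$. Put
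$$F_j=\sum_kq_k\,e_k(y),\qquad y_i=x_i^*\chi_{ij}/\sqrt{an}\quad(i\in T'),$$
where $e_k$ is the elementary symmetric polynomial.

By Newton's identities, $F_j$ is a fixed polynomial in the power sums $p_k=\sum_iy_i^k$. It equals $q(p_1)$ when $(p_2,p_3,\dots)=(1,0,\dots)$, and its leading coefficient in $p_1$ is a positive constant. So it is positive for all $p_1$ when the other power sums are near these values. By a Chernoff bound on the degree of $j$, this holds with $\mathbb Q$-probability $1-e^{-\Omega(d)}$. Also $\mathbb E_{\mathbb Q}F_j=1$ and $\mathbb E_{\mathbb Q}F_j^2=O(1)$.

A *balanced row* draws the edges from $j$ to $T'$ with density proportional to $\max(F_j,0)$. This uses no honest edge. The density is within $e^{-\Omega(d)}$ of $F_j$ in $L^1(\mathbb Q)$.

### D.1 Proof of Theorem 1.5

Choose $\mu'<\mu$ and $\beta$ such that $a=1-\mu'$ satisfies $a\sigma<1+\beta\mu'$. Corrupt each vertex independently with probability $\mu'$. Give each corrupted vertex a balanced row to $T$, and join corrupted pairs with probability $p$. If $|T|/n$ is not close to $a$, corrupt nothing.

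Let $D$ be the degree bound. We compute with $F_j$ in place of the true densities, and we ignore the exceptional values of $|T|$. This changes each of the $n^{O(D)}$ Fourier coefficients by at most $n^{O(D)}e^{-\Omega(d)}$, which is negligible. It remains to bound the sum of their squares.

A coefficient is indexed by a graph $\mathcal H$ with edges of two colors, one for $G$ and one for $G'$. It vanishes unless all degrees are even. In that case it is $n^{-|E(\mathcal H)|/2}$ times a sum, over assignments of the types (honest, corrupted) to the vertices, of a product of weights. A vertex of degree $k$ has weights $(a,\ \mu'q_ka^{-k/2})$. The two edge colors have weight matrices $\left(\begin{smallmatrix}\sigma&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}\sigma'&0\\0&0\end{smallmatrix}\right)$.

Along a path, the transfer matrices are therefore
$$\mathsf T_1=\begin{pmatrix}a\sigma&a\\-\beta\mu'/a&0\end{pmatrix},\qquad\mathsf T_2=\begin{pmatrix}a\sigma'&0\\0&0\end{pmatrix}.$$
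The eigenvalues of $\mathsf T_1$ solve $t^2-a\sigma t+\beta\mu'=0$. They lie in the open unit disk because $a\sigma<1+\beta\mu'$. So for small $\sigma'$, some submultiplicative norm has $\|\mathsf T_1\|^2+\|\mathsf T_2\|^2\le\varrho<1$. Summed over colorings, the squared weight of a path or cycle of length $l$ is $O(\varrho^l)$.

Coefficients multiply over components. The cycle components contribute a factor at most $\exp(\sum_lO(\varrho^l))=O(1)$.

The rest of $\mathcal H$ consists of $b$ vertices of degree at least $4$, joined by $k\ge2b$ paths. There are at most $n^bb^{2k}$ choices for these vertices and the endpoints of the paths. Each path contributes $\sum_ln^{l-1}n^{-l}O(\varrho^l)=O(1/n)$. Since $D\le n^{1/5}$, the total is at most
$$1+\sum_{k\le D}k\,\big(O(D^2)/\sqrt n\big)^k=O(1).\qquad∎$$

### D.2 Proof of Theorem 1.6

Choose $\beta$ with $2\beta(1+\beta)>4-\gamma$. Constants in this proof depend only on $q$. Let $\nu=\sqrt\mu$, $\pi=\beta\sqrt\mu$, $\sigma'=\mu$ and $\sigma^2=1+\delta$.

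Fix a set $U$ of size $\nu n$, and corrupt each of its vertices independently with probability $\pi$. A corrupted vertex gets a balanced row to $U^c$ and follows the block model inside $U$. The budget is respected whp.

Let $\mathcal L$ be the signed density of $(G,G')$ obtained by using $F_j$. It is within $o(1)$ of the true density in $L^1(\mathbb Q)$. So every event satisfies $\mathbb P(\mathcal E)\le\|\mathcal L\|_2\sqrt{\mathbb Q(\mathcal E)}+o(1)$. In view of the test above, it suffices to show $\|\mathcal L\|_2^2\le e^{o(n)}$.

Take two independent draws of the labels $x,x'$ and of the honesty indicators $t,t'$. Put $s_i=x_ix_i'$ and
$$R=\frac1n\sum_{i\notin U}s_i,\qquad R'=\frac1n\sum_{j\in U}s_j,\qquad R''=\frac1n\sum_{j\in U}t_jt_j's_j.$$

The inner product of the two conditional densities factorizes. The pairs inside $U^c$, the pairs inside $U$ and the check graph contribute a nonnegative factor of at most
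$$\exp\Big(\frac n2\big[(\sigma^2+2\mu^2)R^2+\sigma^2R'^2+2\mu^2R''^2\big]\Big).$$
The row from $j\in U$ to $U^c$ contributes $\vartheta_j+O(1/n)$, where $\vartheta_j=\sum_kc_kc'_kR^k/k!$. Here $c_k=(\sigma x_j)^k$ if $t_j=1$, and $c_k=q_k(1-\nu)^{-k/2}$ otherwise.

Linearize the terms in $R'$ and $R''$ with Gaussians $h\sim N(0,\sigma^2/n)$ and $h'\sim N(0,2\mu^2/n)$. Given $R,h,h'$, the rows are independent. Each contributes at most $e^{\Psi+o(1)}$, where
$$\Psi=\log\mathbb E\big[|\vartheta_j|\,e^{hs_j+h't_jt_j's_j}\big].$$

The function $\Psi$ is even in $(R,h,h')$, smooth near $0$, and at most $O(1+|h|+|h'|)$. Taylor expansion therefore gives, for all $|R|\le1$ and all $h,h'$,
$$\Psi\le\tfrac12b^2R^2+(1-\pi)^2\sigma^2R(h+h')+O(R^4+h^2+h'^2).$$
Here $b=\mathbb Ec_2=1-(1+\beta)\pi+O(\mu)$.

Integrating over $h,h'$ gives a further factor $O(1)\exp\big(\frac n2(\nu^2+O(\mu^{3/2}))R^2\big)$. Each value of $R$ has probability at most $\exp\big(-n\big[\frac{R^2}{2(1-\nu)}+\frac{R^4}{12}\big]\big)$.

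In total, the coefficient of $nR^4$ is $O(\nu)-1/12$. The coefficient of $nR^2/2$ is
$$\sigma^2+\nu b^2+\nu^2-\frac1{1-\nu}+O(\mu^{3/2})=\delta-2\beta(1+\beta)\mu+O(\mu^{3/2}).$$
Both are negative for small $\mu$. Summing over $R$ gives $\|\mathcal L\|_2^2\le e^{o(n)}$. ∎

## E Deferred proofs

### E.1 Proof of Lemma 5.4

The resolvent is Lipschitz in Frobenius norm, and $\|M-M'\|_F^2=o(n)$. Cauchy–Schwarz then gives the claim about $Q$. So $f_2$ changes by $o(1)$ uniformly on $\mathcal W_r$. The term $\lambda\,\overline{w\circ w}$ is strongly convex, which settles the case $j=2$.

For $j=1$, let $P$ be optimal for $H$. Conjugate by independent random signs on the $o(n)$ exceptional indices, and average. This yields $\tilde P$ and $\tilde w$, where $\tilde w$ vanishes on the exceptional rows. By convexity and invariance, neither $\Phi(M\circ w)$ nor $-\log\det P$ increases.

Let $P^*=(1-s)\tilde P+sI$, which represents $w^*=(1-s)\tilde w$. Again $-\log\det$ does not increase. By convexity,
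$$\Phi(M'\circ w^*)\le(1-s)\Phi(M\circ\tilde w)+s\,\Phi\Big(-\frac{\omega(1-s)}s(F+E)_V\circ\tilde w\Big).$$

Let $s\to0$ so slowly that $\|E\|/s\to0$ and $s^2K\to\infty$. By (4.1), the part of the last matrix that comes from $E$ has norm at most $1/2$. By Weyl's inequality, $(t-\frac12)_+\le t^2$ and (5.1), the last barrier is at most $O(1/(s^2K))=o(1)$. Since $\Phi\ge-u$, we get $\Phi(M'\circ w^*)\le\Phi(M\circ w)+o(1)$.

So the value of $P^*$ for $H'$ exceeds the optimum for $H$ by at most $o(1)$. By symmetry, the two optima differ by $o(1)$. Hence $P^*$ is within $o(1)$ of optimal for $H'$. Its suboptimality is at least
$$\lambda\|w^*-w'\|_F^2/N^2+\lambda\,\mathsf D(P^*,P')/N,$$
which proves both remaining claims. ∎

### E.2 Proof of Lemma 5.5

Fix a constant $b$. We first show that any two subsets of $\{\|W\|\le4\}$ of probability at least $e^{-bn}$ contain a close pair. We use Marton's coupling [Mar96].

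Let $A'$ be the graph conditioned on one of the two events. Reveal the honest pairs in order, and let $q_e$ be the conditional probability of $e$ given the earlier pairs. With independent uniforms $U_e$, set $A'_e=\mathbf 1[U_e\le q_e]$ and $A_e=\mathbf 1[U_e\le p_e]$. The chain rule gives
$$\mathbb E\sum_e\frac{(q_e-p_e)^2}{2\max(p_e,q_e)}\le\mathbb E\sum_e\mathrm{KL}(q_e\,\|\,p_e)\le bn.$$

Pairs with $q_e>2p_e$ produce $O(n)$ disagreements in expectation. Declare a vertex exceptional if it meets more than $d^{1/4}$ of them. The remaining disagreements of this kind have operator norm at most $d^{1/4}=o(\sqrt d)$.

The other pairs satisfy $\mathbb E\sum(q_e-p_e)^2=O(d)$, and hence $\mathbb E\sum|q_e-p_e|=O(n\sqrt d)$. On these pairs, let $F_e=(q_e-p_e)/\sqrt d$. What remains are the martingale differences $A'_e-A_e-(q_e-p_e)$, which have conditional variance at most $|q_e-p_e|$.

Declare a vertex exceptional once its accumulated variance exceeds $d^{3/4}$, and omit its pairs from then on. By Fact 4.2, the stopped martingale has norm $O(d^{3/8}\sqrt{\log n}+\log n)=o(\sqrt d)$.

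There are $O(nd^{-1/4})$ exceptional vertices in expectation. By Markov's inequality, $(A'-A)/\sqrt d$ has the required decomposition with probability at least $2/3$. Using the same uniforms for the second event gives a close pair.

Now fix $t>0$. For each $\Psi$, some ball of radius $t$ contains $\Psi(H)$ with probability $e^{-O_t(n)}$. By what we have shown, for every constant $b$ and large $n$, the event that $\|W\|\le4$ and $\Psi(H)$ is farther than $2t$ from the center has probability below $e^{-bn}$. Take a union bound over $\Psi$, and let $t\to0$ slowly. ∎

### E.3 Proof of Lemma 5.9

We build a stationary process that rotates $Wv$ into an independent Gaussian vector. It is a variant of the zig-zag process [BFR19].

The state is $(A,g)$, where $A$ holds the honest edges and $g\in\mathbb R^T$. Start from independent $A_e\sim\mathrm{Ber}(p_e)$ and $g\sim N(0,I/n)$. Put
$$b_{ij}=\sqrt d\,(v_ig_j+v_jg_i),\qquad s_e=\frac{A_e-p_e}{p_e(1-p_e)}.$$
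An absent edge appears at rate $(b_e)_+/(1-p_e)$, and a present edge disappears at rate $(b_e)_-/p_e$. Between jumps,
$$\dot g_j=-\frac{\sqrt d}n\sum_{i\ne j}v_is_{ij}.$$
The rates grow at most linearly in time, so the process does not explode.

Under the initial law, the jump part of the generator applied to a test function $f$ has mean $\sum_e\mathbb E[b_es_ef]$. By Gaussian integration by parts, the drift part has mean $n\,\mathbb E[\langle\dot g,g\rangle f]=-\sum_e\mathbb E[b_es_ef]$. So the initial law is stationary.

The drift of $W_{ij}$ is
$$v_ig_j+v_jg_i-W_{ij}\Big(\frac{(b_{ij})_+}{1-p_{ij}}+\frac{(b_{ij})_-}{p_{ij}}\Big).$$
At each time, $W$ is independent of $g$, and the largest bracket has expectation $O(\sqrt{\log n/d})$. By Fact 4.1, the last term has expected operator norm $o(1)$.

The largest total jump rate at a vertex has expectation $O(\sqrt{d\log n})$, and jumps have size $1/\sqrt d$. By Fact 4.2, the martingale part also has norm $o(1)$. So whp, uniformly for $t\le\pi/2$,
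$$W(t)=W(0)+\int_0^t(vg^\top+gv^\top)\,dt'+o(1)$$
in operator norm.

By stationarity, $\langle v,g\rangle$ and $\|\dot g+Wv\|$ are $o(1)$ in mean at each time. So $\xi=Wv$ and $g$ solve $\dot\xi=g$ and $\dot g=-\xi$, up to integrated errors $o(1)$. Gronwall's inequality gives $g(t)=g(0)\cos t-\xi(0)\sin t+o(1)$. Therefore
$$\int_0^{\pi/2}g\,dt=g(0)-W(0)v+o(1).$$
Taking $W^\circ=W(0)$, $g=g(0)$ and $W=W(\pi/2)$ proves the lemma. ∎
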